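# An Exponential Lower Bound for the Runtime of Self-Play Hill-Climbing with Standard Mutation on Subtraction Nim

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatorial games have intransitive payoff landscapes, which is a standard reason for training against a diverse population rather than a single champion. Benford and Lehre proved that a coevolutionary estimation of distribution algorithm learns Subtraction Nim, with $n$ positions and a fixed move limit $k\geqslant2$, within $O(n^5\log^2n)$ games with high probability. We ask whether a single champion, replaced whenever one of its mutants defeats it, actually fails on this game.

It does. For every constant $a>0$ and every mutation rate in $[a/n,1/2]$, this hill-climber needs $2^{\Omega(n)}$ games with overwhelming probability, whether or not it accepts ties. The runtime remains superpolynomial down to rate $n^{-1-\delta}$, for some $\delta=\delta(k)>0$. We trace the failure to mutations that are inherited without contributing to a win. If ties are rejected, the expected runtime is polynomial at rate $n^{-2k-6}$. If each mutation must also be shown to be necessary for the win, the expected runtime at rate $1/n$ is $O(n^3)$.

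## 1 Introduction

The simplest way to learn a game by self-play is to keep one strategy, the champion, and let a mutated copy challenge it. Pollack and Blair [18] obtained a competitive Backgammon player in this way, and attributed their success to special features of that game. For deterministic games, designers of coevolutionary algorithms (CoEAs) usually prefer populations or archives. Their concern is intransitivity: a long sequence of victories need not amount to progress.

Benford and Lehre [2] gave the first runtime analysis of a CoEA on combinatorial games. Their running example is $\mathrm{SubtractionNim}_n^k$, in which the players alternately remove between $1$ and $k$ items from a heap of $n-1$, and a player who cannot move loses. They observe that this game is intransitive, and accordingly study the UMDA, which samples diverse opponents. For fixed $k$ they bound its runtime by $O(n^5\log^2n)$. This leaves open whether the intransitivity of the game obstructs anything. Would a plain hill-climber have done as well?

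An example shows what can go wrong. In $\mathrm{SubtractionNim}_8^2$, write a strategy as a string whose $i$th entry is the amount removed from a heap of size $i$. The optimal strategies are `12*12*1`. Each strategy below beats the preceding one both as first and as second player.

| Champion | What happened |
|---|---|
| `1221222` | The only error is at position 7. |
| `1121221` | Position 7 is corrected. A new error at 2 is inherited, because neither game consults it. |
| `1111221` | The move at 3 now steers the opponent into the error at 2. |
| `1112221` | Position 3 now looks winning, so the correct move from 4 to 3 is abandoned. |

We call a mutation like the one at position 2 a *hitchhiker*. The last line shows why hitchhikers are dangerous: once an error is exploited, selection rewards further errors earlier in the game. Our main result says that these avalanches defeat the hill-climber even when hitchhikers are rare.

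**Theorem 1.1** (Corollary 5.3 and Theorems 6.2 and 6.4, informal version). *Fix $k\geqslant2$, and run the hill-climber with mutation rate $\chi\leqslant1/2$ on an instance of $\mathrm{SubtractionNim}_n^k$ that the first player can win.*

1. *If $\chi=\Omega(1/n)$, or if ties are accepted with constant positive probability, then with overwhelming probability the runtime is $2^{\Omega(n)}$. For some $\delta=\delta(k)>0$, it is $2^{\Omega(\sqrt n)}$ whenever $\chi\geqslant n^{-1-\delta}$.*
2. *If ties are rejected and $\chi=n^{-2k-6}$, the expected runtime is polynomial.*
3. *If ties are rejected, $\chi=1/n$, and a winning challenger is accepted only when none of its mutations can be undone without spoiling the win, the expected runtime is $O(n^3)$.*

Part 1 separates the hill-climber exponentially from the UMDA. To our knowledge, it is the first superpolynomial runtime lower bound for a CoEA on a classical combinatorial game. The failure is not stagnation: at rate $1/n$, a non-optimal champion is defeated after $O(n^2)$ challenges in expectation. Parts 2 and 3 show that a single champion suffices once hitchhiking is controlled, and part 3 improves on the best bound we know for a CoEA on this game.

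These runtime bounds concern one family of games, with strategies stored as tables of moves as in [2]. We have not optimised the constants, and our $\delta$ is very small. We also do not locate the transition between the mutation rates in parts 1 and 2.

Section 2 describes how one strategy can defeat another. Section 3 states the algorithm and bounds the size of accepted mutations. Section 4 introduces *walls*, which measure how much of an avalanche is still to come. The lower bound is proved in Section 5 and the upper bounds in Section 6.

### 1.1 Related work

**Self-play on games.** Nim has been used as a difficult test for CoEAs by Rosin and Belew [19] and by Jaśkowski, Krawiec and Wieloch [13], and for reinforcement learning by Zhou and Riis [20]. The loss of traits that current opponents do not test is known as forgetting [7]. Funes and Pujals [8] analysed a coevolutionary hill-climber on intransitive two-dimensional numbers games.

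**Runtime analysis of CoEAs.** The closest lower bound is due to Benford and Lehre [3], who showed that CoEAs retaining one individual are inefficient on a class of symmetric zero-sum games. Those games are specified by payoffs on bitstrings and are not turn-based. Lehre [16] proved an error threshold for a population-based CoEA, and Hevia Fajardo, Lehre and Lin [12] studied coevolutionary local search on a bilinear game. For combinatorial games, the general bound of [2] was improved in [4] to $O(n^2\log^3n)$ for a stabilised UMDA on a different game, Reciprocal LeadingOnes.

**Hitchhiking in optimisation.** Hitchhikers make the $(1+1)$ EA inefficient on some monotone and dynamic functions when the mutation rate exceeds a sufficiently large multiple of $1/n$ [6, 11]. Case 1 of our main proof uses this mechanism. In those settings small multiples of $1/n$ are efficient, and our main work is to show that here they are not. The remedy in Section 6.1 resembles the use of crossover with the parent as a repair step in [5].

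**Improvement dynamics.** Kukushkin [14] and Le Roux and Pauly [15] showed that improvement in finite perfect-information games terminates if players change only moves that are actually played. Our cores and Proposition 6.1 adapt their idea to one strategy playing both seats. The way one mutation reverses the status of all higher positions is reminiscent of the Klee–Minty cube [1, 9], although we use no results about it.

### 1.2 Notation

Throughout, $k\geqslant2$ is fixed, and constants implied by asymptotic notation may depend on $k$. Logarithms are natural. We write $\mathbf 1_{\mathcal E}$ for the indicator of an event $\mathcal E$. Intervals of positions or indices consist of integers.

## 2 Impartial combinatorial games

As in [2], a game $G$ is a finite acyclic directed graph with initial position $v_0$, and $F(v)$ is the set of options at $v$. We number the positions $0,\dots,n-1$ so that every move leads to a lower position. A *strategy* $x$ selects some $x(v)\in F(v)$ at every non-sink $v$. We assume that the first player can force a win, and call $x$ *optimal* if it beats every strategy when moving first.

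We say that $y$ *defeats* $x$, written $y\succ x$, if $y$ beats $x$ both as first and as second player. They *tie* if each wins one game, so every strategy ties with itself. The elements of $D(x,y)=\{v:x(v)\neq y(v)\}$ are the *mutations* of $y$.

Define the *values* of $x$ by $\mathrm{val}_x(v)=0$ at sinks and $\mathrm{val}_x(v)=1-\mathrm{val}_x(x(v))$ elsewhere. Thus $\mathrm{val}_x(v)=1$ exactly when the player moving from $v$ wins if both follow $x$. The *$x$-path from $v$* is $v,x(v),x(x(v)),\dots$, and $\Pi(x)$ is the $x$-path from $v_0$. The *losing seat* is the seat (first or second) that loses when $x$ plays itself. A position is *improvable* if it has value $0$ and has an option of value $0$.

Suppose that $y$ beats $x$ from the losing seat, and take all values with respect to $x$. Until $y$ first moves to a position of value $0$, it moves only from positions of value $0$, and $x$ moves only from positions of value $1$. Such a first move exists, because $y$ eventually moves to a sink. Call the position $a$ from which it is made the *turning position*.

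The *core* $y^\circ$ is the strategy that agrees with $y$ at the positions from which $y$ moved in this game, up to and including $a$, and agrees with $x$ elsewhere. Any strategy arising in this way is a *core against $x$*.

**Lemma 2.1.** *The following hold for every strategy $x$.*

- **A1** *Suppose that $y$ differs from $x$ only at positions of value $0$, and that $y$, playing against $x$ from the losing seat, at some point moves to a position of value $0$. Then $y\succ x$.*
- **A2** *If $y$ is a core against $x$ with turning position $a$, then $y\succ x$ and $a=\min D(x,y)$. Moreover, $\mathrm{val}_y(v)=\mathrm{val}_x(v)$ for $v<a$, and $\mathrm{val}_y(v)=1-\mathrm{val}_x(v)$ for all $v\in\Pi(y)$ with $v\geqslant a$.*
- **A3** *If $D(x,y)=\{a\}$, then $y\succ x$ if and only if $a\in\Pi(x)$ and $\mathrm{val}_x(a)=\mathrm{val}_x(y(a))=0$.*

*Proof.* **A1:** Once $y$ is to move at a position of value $1$, or $x$ at a position of value $0$, play follows an $x$-path and $y$ wins. In the losing seat this happens after the stated move. In the other seat it holds from the start.

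**A2:** The first assertion follows from A1. The position $a$ is a mutation because $x(a)$ has value $1$, and there are no lower mutations. Down to $a$, the path $\Pi(y)$ is the game that defined the core. Both $\mathrm{val}_x$ and $\mathrm{val}_y$ alternate along this part of the path, and they differ at $a$.

**A3:** Sufficiency follows from A1. Conversely, if $y\succ x$, then its only mutation is the turning position, and play follows $\Pi(x)$ until it gets there. $\square$

### 2.1 Subtraction Nim

Except in Proposition 6.1, $G$ is from now on $\mathrm{SubtractionNim}_n^k$. Thus $v_0=n-1$ and $F(v)=\{v-1,\dots,v-k\}\cap[0,n-1]$. Put $m=k+1$ and $N=\lfloor(n-1)/m\rfloor$. The assumption that the first player can win says that $m\nmid n-1$.

The multiples of $m$ are called *posts*. *Block $j$* consists of the positions strictly between $mj$ and $m(j+1)$. No move jumps over a whole block. A position $v$ in block $j$ is *correct* if $x(v)=mj$, and is an *error* otherwise. The move at an error never leads to a post.

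Let $Z(x)$ be the number of errors in blocks $0,\dots,N-1$. Then $x$ is optimal if and only if $v_0$ is correct and $Z(x)=0$. Indeed, always moving to a post wins. Conversely, an error at $v_0$ loses to an error-free opponent. If $v_0$ is correct and $Z(x)>0$, an error-free opponent can lead $x$ to its highest error below $mN$ and then win.

**Lemma 2.2.** *Let $x$ be non-optimal, and let $j$ be the lowest block containing an error. Then no position $v\leqslant mj$ is improvable, and some $y\succ x$ has at most two mutations, all in $(mj,m(j+2))$.*

*Proof.* Up to $mj$, posts have value $0$ and all other positions have value $1$. This gives the first assertion, and shows that correct positions in block $j$ have value $1$.

If $\Pi(x)$ contains an error in block $j$, then the lowest such error has value $0$. Correcting it defeats $x$ by A3.

Otherwise $j<N$, and $\Pi(x)$ enters block $j$ at a correct position. It does so from a position $b$ of value $0$, where $p\leqslant b<p+k$ and $p=m(j+1)$. There are three possibilities.

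- If $b=p$, redirect $b$ to the lowest error in block $j$, which has value $0$, and apply A3.
- If $b>p$ and $\mathrm{val}_x(p)=0$, redirect $b$ to $p$ and apply A3.
- If $b>p$ and $\mathrm{val}_x(p)=1$, then $x(p)$ lies in block $j$ and has value $0$. Redirect $b$ to $p$ and $x(p)$ to $mj$, and apply A1. $\square$

## 3 The hill-climber

> **Algorithm 1.** Self-play hill-climbing
>
> **Require:** mutation rate $\chi\in(0,1/2]$ and tie parameter $q\in[0,1]$.
>
> 1. Choose the champion $x$ uniformly at random.
> 2. Repeat:
>    1. Copy $x$ to a challenger $y$. Independently at each $v$ with $|F(v)|\geqslant2$, with probability $\chi$ replace $y(v)$ by a uniformly random different option.
>    2. Play $y$ against $x$ once in each seat.
>    3. If $y\succ x$, set $x=y$. If they tie, set $x=y$ with probability $q$.

For $k=2$, the variation operator is standard bit mutation. When considering one iteration from a given champion $x$, we write $D=D(x,y)$. We let $\mathcal A$ be the event that $y$ is accepted, put $\alpha=\mathbb P(\mathcal A)$, and write $x'$ for the next champion. Since $1-\chi\geqslant e^{-2\chi}$, every fixed strategy $y^*$ satisfies
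$$\mathbb P(y=y^*)\geqslant(\chi/k)^{|D(x,y^*)|}e^{-2\chi n}.\tag{1}$$

Call a position *low* if it is below $m\lceil N/2\rceil$. Call it *blind* if it is low, correct, different from $1$, and not in the image of $x$. Let $H$ be the number of mutations at blind positions. Each of these mutations creates an error.

**Lemma 3.1.** *The variable $H$ is independent of the pair formed by $\mathbf 1_{\mathcal A}$ and the mutations at non-blind positions. If $Z(x)\leqslant n/40$ and $n$ is sufficiently large, then $\mathbb E[H]\geqslant\chi n/10$ and $\mathbb E[e^{-H/2}]\leqslant e^{-\chi n/30}$.*

*Proof.* In a game against $x$, the challenger moves only at $v_0$ and at positions in the image of $x$. This gives the independence.

A block position is in the image of $x$ only if it is chosen at the post above it or at an error. There are at most $Z(x)+k$ errors in total. Hence there are at least $(k-1)N/2-2Z(x)-k-1\geqslant n/10$ blind positions. Both bounds follow, as $H$ is binomial and $1-e^{-1/2}>1/3$. $\square$

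Acceptance can be unlikely, so conditioning on it could in principle favour challengers that repair many errors at once. The next lemma rules this out. The idea is that a long route to the turning position can be replaced by a short one.

**Lemma 3.2.** *Let $x$ be non-optimal. For every set $Q$ of positions and every $\theta\geqslant0$,*
$$\mathbb E\big[e^{\theta|D\cap Q|}\mathbf 1_{\mathcal A}\big]\leqslant4k^5\exp\big(3\chi n+3\theta+\chi|Q|e^\theta\big)\,\alpha.$$

*Proof.* Let $\mathcal Y$ be the set of strategies that defeat $x$ with at most three mutations, and put $W=\sum_{y^*\in\mathcal Y}\chi^{|D(x,y^*)|}$. Lemma 2.2 gives $W\geqslant\chi^2$. Let $\mathcal S$ consist of

- all triples of positions with diameter at most $2k$, and
- all sets obtained from some $D(x,y^*)$, with $y^*\in\mathcal Y$, by raising its largest element by an amount in $[0,2k)$.

Using (1),
$$\sum_{S\in\mathcal S}\chi^{|S|}\leqslant4k^2n\chi^3+2kW\leqslant4k^2(1+\chi n)W\leqslant4k^5e^{3\chi n}\,\mathbb P(y\succ x).\tag{2}$$

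We show that if $y\succ x$, then $D$ contains a member of $\mathcal S$. This is clear if the core $y^\circ$ has at most three mutations. Otherwise, let $a<b<d$ be its three lowest mutations. We may assume that $d-a>2k$.

The highest mutation of $y^\circ$ lies on $\Pi(x)$ and has value $0$. Values alternate along $\Pi(x)$, so $\Pi(x)$ contains a position $u\in(d-2k,d]$ of value $0$. In particular, $u>a$. Let $u'$ be the highest position of $\Pi(y^\circ)$ below $u$. Then $u'\in F(u)$ and $u'\geqslant a$.

If $\mathrm{val}_x(u')=0$, redirecting $u$ to $u'$ defeats $x$ by A3, and so $\{d\}\in\mathcal S$.

If $\mathrm{val}_x(u')=1$, let $y^*$ agree with $x$ above $u$, move from $u$ to $u'$, and agree with $y^\circ$ below $u$. From the losing seat, $y^*$ follows $\Pi(x)$ to $u$ and leaves $x$ to move at $u'$. It was also $x$ that moved at $u'$ in the game defining $y^\circ$, so play continues as in that game. By A1, $y^*\succ x$, and $D(x,y^*)\subseteq\{a,b,u\}$. Now take $D(x,y^*)$ and replace $u$, if it is present, by $d$. The result belongs to $\mathcal S$ and is contained in $D$.

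For $S\in\mathcal S$, independence of the mutations gives
$$\mathbb E\big[e^{\theta|D\cap Q|}\mathbf 1_{S\subseteq D}\big]\leqslant\chi^{|S|}e^{3\theta}\exp(\chi|Q|e^\theta).$$
Accepted ties contribute at most $q\exp(\chi|Q|e^\theta)$. Since an unmutated challenger ties, $q\leqslant e^{2\chi n}\,\mathbb P(\text{a tie is accepted})$. Adding these contributions and using (2) proves the lemma. $\square$

## 4 Walls

Under perfect play every post has value $0$. An exploited error can give value $1$ to a long stretch of higher posts, although the moves in that stretch are correct. Every block in such a stretch then offers a new error that defeats the champion.

A later mutation lower down may reverse the whole stretch again. We therefore look for two adjacent stretches with opposite values. Whatever happens below them, one of the two continues to offer such errors.

For an integer $j<N$, put $\sigma_x(j)=\mathrm{val}_x(mj)$ if $j\geqslant0$, and $\sigma_x(j)=0$ if $j<0$. Call the index $j$ *clean* if blocks $j-1$ and $j$ contain no error, where blocks of negative index are empty. At most $2Z(x)$ indices are not clean. Call $j$ *inverted* if it is clean and $\sigma_x(j)=1$, which forces $j\geqslant1$.

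**Lemma 4.1.** *The following hold for every strategy $x$.*

- **B1** *If $j$ is clean, then $\sigma_x(j)=\sigma_x(j-1)$. If also $j\geqslant0$, every $x$-path starting above $mj$ visits $mj$.*
- **B2** *If $j$ is inverted, some single mutation in block $j$ defeats $x$.*
- **B3** *Let $y$ be a core against $x$ with turning position $a$, and let $j$ be clean for $y$. Then $\sigma_y(j)=\sigma_x(j)$ if $mj<a$, and $\sigma_y(j)=1-\sigma_x(j)$ otherwise.*

*Proof.* **B1:** A path starting above $mj$ visits block $j$ and then $mj$. If $j\geqslant1$, it reaches $m(j-1)$ two moves later. For $j\leqslant0$, both values of $\sigma_x$ are $0$.

**B2:** By B1, all positions in blocks $j-1$ and $j$ have value $0$. The position of $\Pi(x)$ in block $j$ has an option in one of these blocks, because $k\geqslant2$. Now apply A3.

**B3:** This follows from A2 and from B1 applied to $y$. $\square$

**Definition 4.2.** Fix a tolerance $h>0$. Let $g$ and $\ell\geqslant20h$ be integers with $g+\ell<N$. The interval $I=(g-\ell,g+\ell]$ is a *wall* of $x$, with centre $g$ and radius $\ell$, if for some $b\in\{0,1\}$ all but at most $h$ of its clean indices satisfy
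$$\sigma_x(j)=\begin{cases}b&\text{if }j\leqslant g,\\1-b&\text{if }j>g.\end{cases}$$
The *support* of $I$ is the set of positions in $(m(g-\ell),m(g+\ell+1))$.

The support has at most $3m\ell$ positions. Given pairwise disjoint walls, each position lies in at most two of their supports. Reducing the radius of a wall to any integer that is at least $20h$ gives another wall.

Call $x$ *quiet* if it has at most $h/2$ inverted indices. The next lemma shows how walls are preserved, created and split.

**Lemma 4.3.** *The following hold, where in C2 and C3 we assume that $Z(x)\leqslant h/4$.*

- **C1** *Whether $I$ is a wall depends only on the moves in its support. The support of a wall contains an error.*
- **C2** *If $x$ is quiet, then it has no wall, and every core against $x$ with a low turning position has a wall of each integer radius $\ell\in[20h,N/8]$.*
- **C3** *Let $I$ be a wall of radius $\ell$, and let $I'$ be the concentric wall of radius $\ell'$, where $20h\leqslant\ell'\leqslant\ell/8$. For at least $\ell/2$ indices $j\in I$, there is a single mutation in block $j$, outside the support of $I'$, that defeats $x$ and produces a wall of radius $\ell'$ inside $I\setminus I'$.*

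*Proof.* **C1:** The moves in the support determine which indices of $I$ are clean. If $g-\ell\leqslant0$, they determine $\sigma_x$ on $I$ outright. Otherwise, by B1, they determine whether any two clean indices of $I$ have equal values, which is all that the definition requires. If the support contains no error, then every index of $I$ is clean and $\sigma_x$ is constant on $I$. There are then $\ell>h$ exceptions for either choice of $b$.

**C2:** A wall contains at least $\ell-h-2Z(x)>h/2$ inverted indices, so a quiet $x$ has none. Given a core $y$ with low turning position $a$, let $g$ be the largest integer with $mg<a$. Then $g+\ell\leqslant N/2+N/8<N$. By B3, an index that is clean for $y$ follows the required pattern with $b=0$, unless it was inverted or not clean for $x$. This leaves at most $h/2+2Z(x)\leqslant h$ exceptions.

**C3:** Consider the half of $I$ on which the pattern equals $1$. For at least $\ell-3\ell'$ indices $j$, the interval $I_j=(j-\ell',j+\ell']$ lies in this half and avoids $I'$. At least $\ell-3\ell'-h-2Z(x)\geqslant\ell/2$ of these indices are inverted.

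For each of them, take the mutation given by B2. It lies outside the support of $I'$, since $j$ is at distance at least $2\ell'$ from the centre. The mutant is its own core and has no new clean indices. By B3, $I_j$ is a wall of the mutant, since its exceptions were already exceptions for $I$. $\square$

## 5 Main result

The *runtime* $T$ is the number of games played up to the end of the first iteration that generates an optimal strategy, whether or not that strategy is accepted. We put $T=0$ if the initial champion is optimal.

**Theorem 5.1.** *For every $k\geqslant2$ there are constants $c,C>0$ such that the following holds. Run Algorithm 1 on $\mathrm{SubtractionNim}_n^k$, where $(k+1)\nmid(n-1)$, with any $\chi\in(0,1/2]$ and $q\in[0,1]$. Put $\rho=\min\{1,\chi n+q\}$. Then, for all $t\geqslant1$,*
$$\mathbb P[T\leqslant t]\leqslant Ct^2\exp(-c\rho^Cn).$$

An accepted challenger carries on the order of $\chi n$ new errors at blind positions. If $\chi n$ is large, these outweigh its repairs. If ties are often accepted, repairs are a small fraction of all acceptances.

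In the remaining case, a repair can outweigh the hitchhikers that come with it, and we must account for the avalanche it starts. We do so by adding the walls to our potential function. A selected repair in a quiet champion creates a large wall. Large walls split often enough to preserve their expected weight, and only the smallest walls lose weight on average, at a bounded rate per acceptance. A large wall therefore stands for many future acceptances, and hence for many future hitchhikers.

*Proof.* We may assume that $n$ is large. By Lemma A.1 in the appendix, it suffices to find $\eta\in(0,1/2]$, $0<z\leqslant n/40$ and a function $\Phi$ with $\eta Z\leqslant\Phi\leqslant Z/2$, such that $\eta z=\Omega(\rho^{O(1)}n)$ and
$$\mathbb E[e^{-\Phi(x')}]\leqslant e^{-\Phi(x)}\quad\text{for every non-optimal }x\text{ with }Z(x)\leqslant z.\tag{3}$$

Put $C_0=60(2+\log k)$ and $\Lambda=e^{2C_0}$. Let $R$ be the number of errors counted by $Z(x)$ that are mutated, so that $Z(y)-Z(x)\geqslant H-R$. In the first two cases we take $\Phi=Z/2$ and $\eta=1/2$. By Lemma 3.1, condition (3) then follows from
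$$e^{-\chi n/30}\,\mathbb E[e^{R/2}\mathbf 1_{\mathcal A}]\leqslant\alpha.\tag{4}$$

**Case 1: $\chi n\geqslant C_0$.** Take $z=e^{-120}n$. Jensen's inequality and Lemma 3.2 with $\theta=120$ give
$$\mathbb E[e^{R/2}\mid\mathcal A]\leqslant\big(4k^5e^{4\chi n+360}\big)^{1/240}\leqslant ke^2e^{\chi n/60}\leqslant e^{\chi n/30},$$
which is (4).

**Case 2: $\chi n<C_0$ and $q\geqslant\chi n$.** Here $q\geqslant\rho/2$ and $\alpha\geqslant q/\Lambda$. Also,
$$\mathbb E[e^{R/2}\mathbf 1_{\mathcal A}]\leqslant\alpha+\mathbb E[e^{R/2}-1]\leqslant\alpha+e^{\chi z}-1\leqslant\alpha+\Lambda\chi z.$$
For $z=qn/(40\Lambda^2)$, this is at most $\alpha(1+\chi n/40)$, which implies (4).

**Case 3: $q<\chi n<C_0$.** Here $\chi n\geqslant\rho/2$. By Lemma 3.2, there is a constant $C_1\geqslant1$ such that, for every non-optimal $x$,
$$\mathbb E[e^{2|D|}\mathbf 1_{\mathcal A}]\leqslant C_1\alpha.\tag{5}$$

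Let $\kappa\in(0,1/4]$ be a parameter to be chosen shortly. Put $r=\lceil12km\Lambda\rceil$ and $w_i=(1+1/r)^i$. Let $J$ be the least integer with $w_J\geqslant\Lambda/\kappa^2$, so that $w_J\leqslant2\Lambda/\kappa^2$. Define
$$\ell_0=\Big\lfloor\frac{N}{8r^J}\Big\rfloor,\qquad\ell_i=r^i\ell_0,\qquad h=\frac{\ell_0}{20},\qquad z=\kappa h,\qquad M=\frac{8\Lambda}{\kappa},$$
and suppose for now that $\ell_0\geqslant1$.

For $0\leqslant i\leqslant J$, a wall of radius $\ell_i$ has *level* $i$ and *weight* $w_i$. Let $\Psi(x)$ be the largest total weight of a family of pairwise disjoint walls with these radii. Write $Z=Z^-+Z^+$, where $Z^-$ counts the low errors, and set
$$\Gamma=Z^-+\kappa Z^++\kappa\Psi.$$
By C1 we have $\Psi\leqslant2w_JZ$, and hence $\kappa Z\leqslant\Gamma\leqslant MZ$. We will prove the following claim below.

**Claim 5.2.** *There is a constant $C_2\geqslant1$, depending only on $k$, with the following property. For every non-optimal $x$ with $Z(x)\leqslant z$, there is a random variable $X\leqslant\Gamma(x')-\Gamma(x)$ satisfying*
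$$|X|\leqslant M|D|\mathbf 1_{\mathcal A}\qquad\text{and}\qquad\mathbb E[X]\geqslant(\rho/20-C_2\kappa)\alpha.$$

Choose $\kappa=\rho/(40C_2)$ and $\lambda=\rho/(40C_1M^2)$, so that $\lambda M\leqslant1/2$. Using $e^{-s}\leqslant1-s+s^2e^{|s|}$, the claim and (5) give
$$\mathbb E[e^{-\lambda X}]\leqslant1-\lambda\rho\alpha/40+\lambda^2M^2C_1\alpha=1.$$
Thus (3) holds for $\Phi=\lambda\Gamma$, and we may take $\eta=\lambda\kappa$.

Since $r$ is a constant, $r^J$ is a fixed power of $w_J=O(\rho^{-2})$. Therefore $\eta z=\lambda\kappa^2\ell_0/20=\Omega(\rho^{O(1)}n)$, as required. If instead $\ell_0=0$, then $n=O(\rho^{-O(1)})$, and the theorem is trivial for large enough $C$. It remains to prove the claim.

*Proof of Claim 5.2.* Fix a family $\mathcal W$ of walls attaining $\Psi(x)$. For $I\in\mathcal W$ of level $i\geqslant1$, let $I'$ be the concentric wall of level $i-1$. Say that a wall is *hit* if $D$ meets its support. Define the *loss* at a wall $I\in\mathcal W$ of level $i$ to be

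- $0$ if $I$ is not hit;
- $w_i-w_{i-1}$ if $i\geqslant1$ and $I$ is hit but $I'$ is not;
- $w_i$ otherwise.

Let $L$ be the total loss. Define a *gain* $U$ as follows.

- If $x$ is not quiet, then for each $I\in\mathcal W$ of level $i\geqslant1$, fix one mutant for each index provided by C3. Put $U=w_{i-1}$ if $y$ is one of these mutants. Different walls use different blocks, so this is well defined.
- If $x$ is quiet, put $U=w_J$ if $y$ is a core against $x$ with a low turning position.

In all other situations put $U=0$. Lemma 4.3 gives $\Psi(y)\geqslant\Psi(x)-L+U$. If $R^-$ is the number of mutated low errors, it follows that
$$X=\big(H-R^--\kappa|D|-\kappa L+\kappa U\big)\mathbf 1_{\mathcal A}$$
is at most $\Gamma(x')-\Gamma(x)$. At most $2|D|$ walls are hit, so $|X|\leqslant(2+3\kappa w_J)|D|\mathbf 1_{\mathcal A}\leqslant M|D|\mathbf 1_{\mathcal A}$. Note also that $U>0$ implies acceptance.

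Lemma 3.1 gives $\mathbb E[H\mathbf 1_{\mathcal A}]\geqslant\rho\alpha/20$. The losses at walls of level $0$ total at most $2|D|$. By (5), these losses and the term $\kappa|D|$ together reduce $\mathbb E[X]$ by $O(\kappa\alpha)$. We show that the remaining terms also reduce it by at most $O(\kappa\alpha)$.

*Suppose that $x$ is not quiet.* By (1), each specified single mutant has probability at least $\chi/(k\Lambda)$. At a wall of level $i\geqslant1$, the expected loss is at most
$$3m\ell_i\chi(w_i-w_{i-1})+3m\ell_{i-1}\chi w_{i-1}=\frac{6m}{r}\,\ell_i\chi w_{i-1}.$$
By C3, the expected gain from this wall is at least $\ell_i\chi w_{i-1}/(2k\Lambda)$. This covers the loss, by the choice of $r$. Moreover, B2 gives $\alpha\geqslant h\chi/(2k\Lambda)$, and so
$$\mathbb E[R^-]\leqslant\chi z=\kappa h\chi\leqslant2k\Lambda\kappa\alpha.$$

*Suppose that $x$ is quiet.* Then $L=0$ by C2. If $y\succ x$, then $y$ agrees with some core $y^*$ on $D(x,y^*)$. For fixed $y^*$, this agreement has probability at most $\Lambda\,\mathbb P(y=y^*)$. Conditional on it, the other positions mutate independently. Writing $R^-(y^*)$ for the number of low errors mutated in $y^*$, we obtain
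$$\mathbb E[R^-\mathbf 1_{\mathcal A}]\leqslant q\chi z+\Lambda\sum_{\text{cores }y^*}\mathbb P(y=y^*)\big(R^-(y^*)+\chi z\big).$$
We have $q\leqslant\Lambda\alpha$, $\sum\mathbb P(y=y^*)\leqslant\alpha$ and $\chi z\leqslant C_0\kappa$. The terms involving $\chi z$ therefore total $O(\kappa\alpha)$.

If $R^-(y^*)>0$, then the turning position of $y^*$ is low, and
$$R^-(y^*)\leqslant|D(x,y^*)|\leqslant1/\kappa+\kappa|D(x,y^*)|^2.$$
By (5) and the choice of $J$,
$$\mathbb E[R^-\mathbf 1_{\mathcal A}]\leqslant\frac{\Lambda}{\kappa}\,\mathbb P(U>0)+O(\kappa\alpha)\leqslant\kappa\,\mathbb E[U]+O(\kappa\alpha).$$

All implied constants depend only on $k$. This proves the claim, and with it the theorem. $\square$

**Corollary 5.3.** *In the setting of Theorem 5.1, the following hold.*

1. *For every constant $a>0$, if $\chi\geqslant a/n$ or $q\geqslant a$, then $T\geqslant2^{\Omega(n)}$ with probability $1-2^{-\Omega(n)}$. The implied constants depend on $k$ and $a$.*
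2. *There is $\delta=\delta(k)>0$ such that, if $\chi\geqslant n^{-1-\delta}$, then $T\geqslant2^{\Omega(\sqrt n)}$ with probability $1-2^{-\Omega(\sqrt n)}$.*

*Proof.* Take $t=\exp(c\rho^Cn/3)$ and $\delta=1/(2C)$. $\square$

## 6 Removing the hitchhikers

In this section $q=0$. We bound the time until the champion itself is optimal, from an arbitrary initial champion. An optimal champion cannot be defeated, so it is then kept forever.

### 6.1 Auditing the challenger

For $v\in D(x,y)$, let $y^{(v)}$ be $y$ with its move at $v$ reset to $x(v)$. Say that $y$ *passes the audit* if $y\succ x$ and no $y^{(v)}$ defeats $x$. The *audited hill-climber* is Algorithm 1, modified to accept exactly the challengers that pass. The audit uses only wins and losses, and costs at most $2|D|$ extra games.

**Proposition 6.1.** *Let $G$ be any impartial game that the first player can win. If $y$ passes the audit against $x$, then $a=\min D(x,y)$ is improvable for $x$, and $\mathrm{val}_y(a)=1$. Consequently, the vector $(\mathrm{val}_x(0),\mathrm{val}_x(1),\dots)$ increases lexicographically at every replacement, and no former champion returns. A champion can be replaced if and only if it is not optimal.*

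*Proof.* In some seat, $y$ beats $x$ and $y^{(a)}$ does not. Both games must reach $a$ with the challenger to move, and all three strategies agree below $a$. Hence $\mathrm{val}_x(y(a))=0$ and $\mathrm{val}_x(x(a))=1$. This proves the assertions about $a$. Values below $a$ are unchanged, which gives the lexicographic increase.

If $x$ is not optimal, some strategy beats it from the losing seat. This holds by the definition of optimality if that seat is second, and because the first player can force a win if it is first. The core of that strategy defeats $x$. Undoing mutations one at a time, for as long as the defeat can be preserved, gives a strategy that passes the audit. Finally, an optimal $x$ is never defeated. $\square$

**Theorem 6.2.** *Fix $k\geqslant2$, and let $(k+1)\nmid(n-1)$ and $0<\chi\leqslant1/n$. The audited hill-climber reaches an optimal champion for $\mathrm{SubtractionNim}_n^k$ after $O(n/\chi^2)$ games in expectation. For $\chi=1/n$, this is $O(n^3)$.*

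*Proof.* Let $j$ be the lowest block containing an error. By Lemma 2.2 and Proposition 6.1, no accepted challenger has a mutation at or below $mj$. Thus $j$ never decreases.

While $j$ is unchanged, consider the vector of values on $(mj,m(j+2))$, which has at most $2k+1$ entries. An accepted challenger with a mutation in this interval increases the vector lexicographically. Other accepted challengers leave it unchanged. There are therefore at most $2^{2k+1}$ acceptances of the first kind.

The strategy given by Lemma 2.2 passes the audit, possibly after one of its mutations is undone. By (1), each iteration therefore gives an acceptance of the first kind with probability $\Omega(\chi^2)$. Summing over $j$ gives $O(n/\chi^2)$ expected iterations. Conditional on the past, each costs at most $2+2\chi n\leqslant4$ games in expectation. $\square$

### 6.2 Rare mutation

At a very small mutation rate, Algorithm 1 should behave like its audited version. To prove this, we need a bound on the number of replacements that does not grow as $\chi$ decreases.

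The *single-mutation chain* repeatedly replaces $x$ by a challenger conditioned to defeat $x$ and to have exactly one mutation. It stops when no such challenger exists. Every available step has probability at least $1/(kn)$, and every step passes the audit.

**Lemma 6.3.** *From any strategy, the single-mutation chain stops after $O(n^{2k+1})$ steps in expectation.*

*Proof.* Call $u$ an *anchor* if it has value $0$ and the $x$-path from $u$ contains no improvable position. All options of an anchor have value $1$. A *leak* of $u$ is a position $p>u$ with $x(p)<u$. An anchor has at most $k-1$ leaks, and each has value $0$ because $x(p)\in F(u)$. From A3 we obtain two facts.

- **D1** If an anchor $u$ lies on $\Pi(x)$, the next step changes a position above $u$. It leaves $u$ an anchor and creates no new leak of $u$, since the new move leads to a position of value $0$.
- **D2** If an anchor $u$ does not lie on $\Pi(x)$, then $\Pi(x)$ contains a leak of $u$. Redirecting that leak to $u$ is an available step. It makes $u$ an anchor on the path, with one leak fewer.

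Start with an anchor $u$ on the path. For $-1\leqslant i\leqslant k-1$, run the chain until one of the following occurs:

- the chain stops;
- $u$ leaves the path;
- the path contains an anchor above $u$ with at most $i$ leaks.

Let $\tau_i$ be the largest expected duration of this process, over all starting strategies and anchors. Position $0$ is always an anchor on the path, so it suffices to bound $\tau_{-1}$.

First take $i=k-1$. While the process runs, $u$ is the highest anchor on the path, and the path contains an improvable position above it. The position two moves before $u$ therefore exists. It is not an anchor, so it is improvable. Thus each step changes a position in $(u,u+2k]$ with probability at least $1/(kn)$. Such steps increase the vector of values on that interval lexicographically, and other steps leave it unchanged. Hence $\tau_{k-1}\leqslant4^kkn$.

Now let $0\leqslant i\leqslant k-1$, and divide the process with parameter $i-1$ into attempts. An attempt runs the process with parameter $i$ from $u_0=u$. If this ends by finding a higher anchor $u_1$, it is run again from $u_1$, and so on. After at most $n$ runs, either the chain stops or the current anchor $u_s$ leaves the path.

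If the chain stops or $s=0$, the process with parameter $i-1$ is over. Otherwise, by D1, $u_s$ is still an anchor with at most $i$ leaks. By D2, one further step ends that process with probability at least $1/(kn)$. If it has not ended, then $u$ has remained on the path throughout and is still an anchor, so a new attempt can begin. Therefore
$$\tau_{i-1}\leqslant kn(n\tau_i+1).$$
Applying this $k$ times gives $\tau_{-1}=O(n^{2k+1})$. $\square$

**Theorem 6.4.** *Fix $k\geqslant2$, and let $n$ be sufficiently large with $(k+1)\nmid(n-1)$. If $q=0$ and $0<\chi\leqslant n^{-2k-6}$, then Algorithm 1 reaches an optimal champion for $\mathrm{SubtractionNim}_n^k$ after $O(n/\chi^2)$ games in expectation.*

*Proof.* Consider the audited hill-climber from an arbitrary champion, stopped on reaching an optimal one. It runs for $O(n/\chi^2)$ iterations in expectation. A challenger has two or more mutations with probability at most $(\chi n)^2$, so the expected number of such challengers is $O(n^3)$.

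Between acceptances of such challengers, the champions follow an initial segment of the single-mutation chain. By Lemma 6.3, the expected total number of replacements is $O(n^{2k+4})$.

Call a challenger *impure* if it defeats the champion but fails the audit. An impure challenger arises by adding one mutation to another strategy that defeats the champion. Hence, in every iteration,
$$\mathbb P(y\text{ is impure})\leqslant\frac{\chi n}{1-\chi}\,\mathbb P(y\succ x).$$
Since $\chi n\leqslant1/4$, it follows that $\mathbb P(y\text{ is impure})\leqslant4\chi n\,\mathbb P(y\text{ passes})$. The expected number of impure challengers in the whole run is therefore $O(\chi n^{2k+5})=O(1/n)$.

Given the same challengers, the two algorithms agree until the first impure one. By Markov's inequality, Algorithm 1 thus reaches an optimal champion within $O(n/\chi^2)$ iterations with probability at least $1/2$. This holds from every champion, so repeating the argument bounds the expectation. $\square$

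## 7 Concluding remarks

On Subtraction Nim, the plain hill-climber fails although every non-optimal champion can be defeated by changing at most two moves, and even if every replacement must win in both seats. The cause is a feedback loop. Untested errors are inherited, exploiting them makes correct moves look wrong, and the resulting replacements carry further untested errors. The audit breaks this loop without a population or an archive.

The main gap is the range of mutation rates between $n^{-2k-6}$ and $n^{-1-\delta}$ when ties are rejected. We have not shown that there is a single transition in this range. Locating one seems to require the true length of an avalanche, for which the analysis of the Klee–Minty chain in [1] may be a useful model.

It would also be interesting to know whether the lower bound extends to mutation-only CoEAs with polynomially large populations. The members of such a population could test each other's blind positions, but repeated selective sweeps may keep them too closely related to do so. Finally, Proposition 6.1 applies to every impartial game but gives no polynomial bound. We do not know how the audited hill-climber performs on Silver Dollar, Turning Turtles or Chomp.

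## A Preliminary results

The following is the usual exponential-moment argument for negative drift [10, 17], in the form needed for Theorem 5.1.

**Lemma A.1.** *Let $n$ be sufficiently large, $\eta\in(0,1/2]$ and $0<z\leqslant n/40$. Suppose that $\eta Z\leqslant\Phi\leqslant Z/2$ and that (3) holds. Then, for all $t\geqslant1$,*
$$\mathbb P[T\leqslant t]\leqslant2t^2e^{-\eta z/4}.$$

*Proof.* Put $\varepsilon=e^{-\eta z/4}$, and suppose that $Z(x)>z$. Each error is independently left unmutated with probability at least $1/2$. An unmutated error persists whether or not the challenger is accepted. Therefore
$$\mathbb E[e^{-\Phi(x')}]\leqslant\Big(\frac{1+e^{-\eta}}2\Big)^z\leqslant\varepsilon.$$
The same bound holds for the initial champion $x_0$, in which each of $kN-1\geqslant z$ positions is independently an error with probability at least $1/2$.

Let $x_s$ be the champion after $s$ iterations, frozen if it becomes optimal. Combining these bounds with (3) gives $\mathbb E[e^{-\Phi(x_s)}]\leqslant(s+1)\varepsilon$.

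The initial champion is optimal with probability at most $\varepsilon$. A challenger to $x_s$ is optimal only if every error counted by $Z(x_s)$ is mutated, which has conditional probability at most $2^{-Z(x_s)}\leqslant e^{-\Phi(x_s)}$. Hence
$$\mathbb P[T\leqslant t]\leqslant\varepsilon+\sum_{s=0}^{\lfloor t\rfloor-1}(s+1)\varepsilon\leqslant2t^2\varepsilon.\qquad\square$$
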